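\documentclass[letterpaper,11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\ve}[2]{\langle #1 , #2 \rangle}
\newcommand{\eqdef}{\stackrel{\text{{\tiny def}}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{Row-Wise Smoothing of Nonsmooth Functions:\\ Replacing the Number of Data Points by the Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized method for minimizing an average of convex Lipschitz losses of linear forms plus a separable convex regularizer. Examples are L1-regularized L1 regression and support vector machines. The data form an $m\times n$ matrix $A$ whose rows have at most $\omega$ nonzeros; the columns may be dense. For unit rows, $1$-Lipschitz losses and a solution at distance $R$, the method reaches accuracy $\epsilon$ in time $\tO(\nnz(A)+\omega\sqrt{d}\,R/\epsilon)$, where $d\leq\min\{m,n,R^2/\epsilon^2\}$ is the effective dimension of the data. Accelerated dual coordinate descent and variance reduction have $\sqrt{m}$ in place of $\sqrt{d}$, which is optimal for general finite sums in high dimension. Improvements of this type were known for least squares and for losses with controlled curvature. Ours holds for all convex Lipschitz losses. Every row receives its own smoothing parameter and is sampled with probability proportional to it, and the two effects cancel in the cost of coordinate descent.
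\end{abstract}

\section{Introduction}

Many large nonsmooth problems have a sparse data matrix with far more rows than significant directions. Each row is cheap to process, but there are so many of them that only a few passes over the data are affordable, and the number of columns rules out dense linear algebra. In this paper we ask how much accuracy a few passes can buy.

\subsection{Coordinate descent on tall matrices}

Fercoq and Richt\'{a}rik \cite{FR13} combined Nesterov's smoothing \cite{Nes05} with coordinate descent for functions $\max_{z\in Q}\{\ve{Ax}{z}-g(z)\}$ in which each row of $A$ has at most $\omega$ nonzeros. They called such functions \emph{Nesterov separable} of degree $\omega$. We study the case of a box $Q$ and a separable $g$. A typical objective is then
\begin{equation}\label{eq:intro}
\frac1m\sum_{j=1}^m \phi_j(\ve{a_j}{x}),\qquad \|a_j\|=1,\quad \phi_j \text{ convex and $1$-Lipschitz}.
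\end{equation}
Here and below $\|\cdot\|$ is the Euclidean norm. If a minimizer lies within distance $R$ of the starting point, the worst-case work needed for accuracy $\epsilon$ is as follows, up to logarithms. (In the first line $R$ is the diameter of a level set.)

\begin{center}
\begin{tabular}{|l|l|}
\hline
smoothing and coordinate descent \cite{FR13} & $\nnz(A)\,R^2/\epsilon^2$\\
smoothing and acceleration \cite{Nes05,APPROX} & $\nnz(A)\,R/\epsilon$\\
stochastic subgradient method & $\omega R^2/\epsilon^2$\\
accelerated dual or variance-reduced methods \cite{SSZ,LLX,Katyusha} & $\nnz(A)+\omega\sqrt{m}\,R/\epsilon$\\
\hline
this paper, with $d\leq\min\{m,n,R^2/\epsilon^2\}$ & $\nnz(A)+\omega\sqrt{d}\,R/\epsilon$\\
\hline
\end{tabular}
\end{center}

Apart from polylogarithmically many passes over the data, a tall problem thus costs no more than the best of these bounds charges for a square one. In time $\tO(\omega m)$ the earlier methods guarantee accuracy $R/\sqrt m$, whereas ours guarantees $R\sqrt n/m$.

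\subsection{Unsuccessful ways of removing $m$}\label{sec:ways}

The following informal discussion, with $R=1$, explains the difficulty and the idea.

\begin{enumerate}
\item One may solve the problem on a random subset of the rows. In general about $1/\epsilon^2$ rows are needed. This exceeds $m$ exactly when the term $\sqrt m/\epsilon$ matters.

\item One may smooth all losses with a parameter of order $\epsilon$ and use a sample as a preconditioner. This works when the Hessian is almost constant. Here the second derivative of a smoothed loss can move between $0$ and $1/\epsilon$ over a distance of order $\epsilon$.

\item One may keep the tangents of all losses at a good point $c$ and sample only the remainders. Two obstacles appear. First, a small objective gap at $c$ does not make the remainders small on the other near-optimal points. Second, an $\epsilon$-fraction of the rows may cross a distant kink at unit cost each. To see such rows one needs a sample of size about $n/\epsilon$, which leads to $\sqrt n/\epsilon^{3/2}$ iterations.

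\item Suppose, however, that the kink of row $j$ is at distance $\mu_j$ from $\ve{a_j}{c}$. We show that this row may be smoothed with parameter about $\mu_j$, instead of $\epsilon$, at almost no loss. If $c$ is \emph{central} in a sense defined below, it is also enough to sample the row with probability proportional to $\mu_j/\epsilon$. Rows with distant kinks are numerous in the sample but very smooth, and rows with nearby kinks are few. The cost of accelerated coordinate descent involves the product of probability and curvature, from which $\mu_j$ disappears.
\end{enumerate}

\subsection{Brief literature review}

\textbf{Coordinate and variance-reduced methods.} Randomized coordinate descent was analyzed by Nesterov \cite{Nes12} and, in parallel form, by Richt\'{a}rik and Tak\'{a}\v{c} \cite{RT}. Fercoq and Richt\'{a}rik \cite[Section~6.2]{FR13} already give the rows different smoothing weights in L1 regression. They fix the weights in advance, from a guess about the solution. Accelerated proximal variants with cheap iterations appear in \cite{APPROX,ALPHA}, and sampling by square roots of the Lipschitz constants in \cite{AQRY}. The bound with $\sqrt m$ is obtained in \cite{SSZ,LLX,Katyusha}; see \cite{ACW} for a comparison of such results. Woodworth and Srebro \cite{WS} proved it optimal for general finite sums. Their instances have dimension much larger than $m$, so there is no conflict with our result. Sidford and Tian \cite{ST} and Carmon et al.\ \cite{CJST} give coordinate methods for $\ell_\infty$ regression and matrix games, in which the coefficient of $1/\epsilon$ can also grow with the longer side of the matrix.

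\textbf{Row sampling.} The closest earlier result is that of Agarwal et al.\ \cite{AKK}. They use leverage scores to replace $\sqrt m$ by $\sqrt n$ for least squares, and for losses whose second derivatives are bounded above and below. Marteau-Ferey et al.\ \cite{MBR} obtain bounds in terms of the effective dimension for generalized self-concordant losses. Sampled subproblems with an exact linear correction go back at least to \cite{DANE}. Sampling by Lewis weights \cite{BLM,CP} solves L1 regression to relative error $\epsilon$ from about $n/\epsilon^2$ rows; see also \cite{DLS}. Jambulapati et al.\ \cite{JLLS} sparsify more general losses, and combine this with iterative refinement for $\ell_p$ regression with $1<p\leq2$. Our chaining argument follows \cite{BLM,JLLS}, and our computation of the weights combines ideas from \cite{CP,KLMMS,SS}.

\textbf{Other methods.} Interior point methods solve L1 regression to high accuracy in time $\tO(\sqrt n(\nnz(A)+n^2))$ \cite{LS} or $\tO(mn+n^{5/2})$ \cite{vdB}. They are preferable for very small $\epsilon$. Our construction of central points is related in spirit to recursive regularization \cite{AZ18} and to the dual extraction scheme of Carmon et al.\ \cite{CJOS}. The latter is used directly in Section~\ref{sec:box}.

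\subsection{Contents}

Section~\ref{sec:method} presents the problem, the method and the contributions. Section~\ref{sec:central} constructs central points, and Section~\ref{sec:sampling} treats the sampling of rows. The main theorems are proved in Section~\ref{sec:complexity} and applied to three problems in Section~\ref{sec:applications}.

\section{Row-Wise Smoothing Method}\label{sec:method}

\subsection{Nonsmooth composite problem}

We consider the problem
\begin{equation}\label{eq:P}
\text{minimize}\quad F(x)\eqdef\sum_{j=1}^m \ell_j(\ve{A_j}{x})+\Psi(x)\quad\text{subject to}\quad x\in\R^n
\end{equation}
in the following setting.

\begin{enumerate}
\item \textbf{(Data)} The rows $A_j$ of $A$ have at most $\omega$ nonzeros each. No row or column is zero.

\item \textbf{(Losses)} Each $\ell_j:\R\to\R$ is convex and $G_j$-Lipschitz, with $G_j>0$, and can be evaluated in $O(1)$ time. We put
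\[
G\eqdef\sum_jG_j\|A_j\|,\qquad \pi_j\eqdef\frac{G_j\|A_j\|}{G},\qquad a_j\eqdef\frac{A_j}{\|A_j\|}.
\]
In \eqref{eq:intro} we have $G=1$ and $\pi_j=1/m$.

\item \textbf{(Regularizer)} The function $\Psi(x)=\sum_i\Psi_i(x^{(i)})$ is proper, closed and convex. It is \emph{simple}: each $\Psi_i$ can be evaluated in $O(1)$ time, and every strongly convex function $\Psi_i(t)+\gamma t^2-st$ with $\gamma\geq0$ can be minimized in $O(1)$ time.

\item \textbf{(Effective dimension)} For $\gamma>0$ let
\[
\Sigma\eqdef\sum_j\pi_ja_ja_j^T,\qquad d(\gamma)\eqdef\tr\big(\Sigma(\Sigma+\gamma I)^{-1}\big).
\]
As $\tr\Sigma=1$, we have $d(\gamma)\leq\min\{m,n,1/\gamma\}$. Also $d(\gamma/t)\leq t\,d(\gamma)$ for $t\geq1$.

\item \textbf{(Cost)} We count operations in exact real arithmetic. Drawing a uniform or Gaussian random number has unit cost.
\end{enumerate}

\subsection{Normalization}\label{sec:normal}

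Assume for now that $\Psi$ is $\sigma$-strongly convex. Substituting $(G/\sigma)x$ for $x$ and multiplying $F$ by $\sigma/G^2$ gives
\begin{equation}\label{eq:N}
F(x)=f(x)+\Psi(x),\qquad f(x)\eqdef\sum_j\pi_j\phi_j(\ve{a_j}{x}),
\end{equation}
where each $\phi_j$ is convex and $1$-Lipschitz and $\Psi$ is $1$-strongly convex. The target accuracy becomes $\sigma\epsilon/G^2$, which we again call $\epsilon$. The minimizer of $\Psi$ solves \eqref{eq:N} to accuracy $1/2$, so we may assume $\epsilon<1/2$.

We may also assume that \emph{each $\phi_j'$ exists and is $(2/\epsilon)$-Lipschitz}. To arrange this, interpolate $\phi_j$ linearly on the grid $\epsilon\mathbb Z$ and average the interpolant over a centered window of length $\epsilon$. The new function is convex, $1$-Lipschitz and lies between $\phi_j$ and $\phi_j+\epsilon$. Its value and derivative are computed from $O(1)$ values of $\phi_j$.

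Let $x^*$ be the minimizer of $F$, and write $F^*=F(x^*)$ and $\gap(x)=F(x)-F^*$. Strong convexity gives
\begin{equation}\label{eq:dist}
\|x-x^*\|^2\leq2\gap(x),\qquad \|x-x'\|^2\leq4\gap(x)+4\gap(x').
\end{equation}

Fix $K\eqdef\lceil2\log_2(C_0mn/\epsilon)\rceil$, where $C_0$ is a large absolute constant. The notation $\tO$ hides fixed powers of $K$. The method works at scales $\delta\in[\epsilon/(8K),1]$, all of which satisfy $2^K\delta\geq C_0mn$. Given an upper bound on $d(\epsilon)$, which we may take to be at most $n$, multiply it by $8K$ and call the result $d$. Then $1\leq d\leq2^K$ and
\begin{equation}\label{eq:d}
d(\delta)\leq d\qquad\text{at every scale }\delta.
\end{equation}
These conventions stay in force until the end of Section~\ref{sec:sub}.

\subsection{The algorithm}

For a scale $\delta$, let $\xi$ be a random variable taking each of the values $\pm2^k\delta$ with probability $2^{-k-1}$, for $k=1,\dots,K$, and the value $0$ otherwise. For a loss $\phi$ define
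\begin{equation}\label{eq:kappa}
\phi^\delta(t)\eqdef\Exp[\phi(t+\xi)],\qquad
\kappa_\phi^\delta(s)\eqdef1+\sum_{k=1}^K\frac{\phi'(s+2^k\delta)-\phi'(s-2^k\delta)}{2^k\delta}.
\end{equation}
Both are computed in $O(K)$ time. We call $\kappa^\delta_\phi(s)$ the \emph{local curvature} at $s$. For the absolute value and $|s|\leq1$ it is of order $1/(\delta+|s|)$, so it plays the role of $1/\mu_j$ in Section~\ref{sec:ways}.

\begin{algorithm}
\begin{algorithmic}
\STATE \textbf{Initialize:} $c\leftarrow\arg\min\Psi$ and $\delta\leftarrow1$
\WHILE{$4K\delta>\epsilon$}
\STATE \textbf{Step 1.} Compute $\kappa_j=\kappa^\delta_{\phi_j}(\ve{a_j}{c})$ and the weights of Lemma~\ref{lem:weights}; set $\phi_{j,0}=\phi_j^{\delta/2}$
\FOR{$l=0,\dots,K-1$}
\STATE \textbf{Step 2.} By sampling, smoothing and coordinate descent (Proposition~\ref{prop:sub}), find a point $x_l$ minimizing, to accuracy $\delta/(4K)$,
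\[\sum_j\pi_j\frac{\phi_{j,l}+(l+1)\phi_j}{l+2}(\ve{a_j}{x})+\Psi(x)\]
\STATE \textbf{Step 3.} Set $\phi_{j,l+1}(t)=2\phi_{j,l}\big(\tfrac12(t+\ve{a_j}{x_l})\big)-\phi_{j,l}(\ve{a_j}{x_l})$ for all $j$
\ENDFOR
\STATE \textbf{Step 4.} Set $c\leftarrow(1-2^{-K})^{-1}\sum_{l<K}2^{-l-1}x_l$ and $\delta\leftarrow\delta/2$
\ENDWHILE
\STATE \textbf{Output:} $c$
\end{algorithmic}
\caption{Row-Wise Smoothing Method}\label{alg:main}
\end{algorithm}

In Algorithm~\ref{alg:main}, the function $\phi_{j,l}$ has the form $2^l\phi_j^{\delta/2}(\beta+2^{-l}t)+\beta'$. It is therefore stored as two numbers and evaluated in $O(K)$ time.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{Complexity.} Theorems~\ref{thm:sc} and \ref{thm:convex} give the following running times for \eqref{eq:P}.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & time, up to logarithms & $d$ is any bound on\\
\hline
$\Psi$ is $\sigma$-strongly convex & $\nnz(A)+\omega G\sqrt{d/(\sigma\epsilon)}$ & $d(\sigma\epsilon/G^2)$\\
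solution within distance $R$ & $\nnz(A)+\omega\sqrt d\,GR/\epsilon$ & $d(\epsilon^2/(GR)^2)$\\
\hline
\end{tabular}
\end{center}

\item \textbf{Central points.} From logarithmically many inexact minimizations we construct a point whose tangent model is accurate on the \emph{whole} near-optimal set (Theorem~\ref{thm:center}). Only objective accuracy of the order of the current scale is required.

\item \textbf{Sampling against curvature.} At a central point, row $j$ can be sampled with probability proportional to its Lewis weight \emph{divided} by $\kappa_j$ (Theorem~\ref{thm:uniform}). The same row can be smoothed to curvature $\tO(\kappa_j)$.
\end{enumerate}

\section{Central Points}\label{sec:central}

\subsection{Local curvature}

The local curvature bounds a loss from both sides. The lower bound will be used for sampling and the upper bound for smoothing.

\begin{lem}\label{lem:local}
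Let $\phi$ be convex, differentiable and $1$-Lipschitz, let $s,u\in\R$, and put $\kappa=\kappa_\phi^\delta(s)$. Then
\begin{enumerate}
\item[(i)] $\phi\leq\phi^\delta\leq\phi+K\delta$ and $1\leq\kappa\leq3/\delta$,
\item[(ii)] $\kappa|u|\leq|u|+4K+\frac2\delta\big[\phi^\delta(s+u)-\phi^\delta(s)-(\phi^\delta)'(s)u\big]$,
\item[(iii)] $\phi(s+u)\leq\phi(s)+\phi'(s)u+2\kappa u^2+4\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\Delta_k=\phi'(s+2^k\delta)-\phi'(s-2^k\delta)\in[0,2]$. Part (i) follows from this range, Jensen's inequality and $\Exp|\xi|=K\delta$.

In (ii) we may assume $u\geq0$ by symmetry. The bracket is the expectation of the nonnegative quantity $\int_0^u(\phi'(s+\xi+t)-\phi'(s+\xi))\,dt$. For $\xi=-2^k\delta$ this quantity is at least $\Delta_k(u-2^{k+1}\delta)$. Hence the bracket is at least
\[
\sum_{k=1}^K2^{-k-1}\Delta_k(u-2^{k+1}\delta)\geq\tfrac\delta2(\kappa-1)u-2K\delta.
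\]

For (iii), let $\rho=\phi(s+u)-\phi(s)-\phi'(s)u$, so that $\rho\leq2|u|$. If $|u|\leq2\delta$, then $\rho\leq4\delta$. If $2^{k-1}\delta<|u|\leq2^k\delta$ with $2\leq k\leq K$, then $\rho\leq\Delta_k|u|\leq\kappa2^k\delta|u|\leq2\kappa u^2$. Finally, if $|u|>2^K\delta\geq1$, then $\rho\leq2u^2$.
\end{proof}

Put $f^\delta(x)=\sum_j\pi_j\phi_j^\delta(\ve{a_j}{x})$ and
\[
D^\delta_c(x)\eqdef f^\delta(x)-f^\delta(c)-\ve{\nabla f^\delta(c)}{x-c}.
\]

\begin{defn}[Central point]
A point $c$ is \emph{$\delta$-central} if $\gap(c)\leq4K\delta$ and
\begin{equation}\label{eq:central}
D_c^\delta(x)\leq4K(\gap(x)+\delta),\qquad x\in\dom\Psi.
\end{equation}
\end{defn}

The point $c=\arg\min\Psi$ is $1$-central. Indeed, $\gap(c)\leq1/2$, and \eqref{eq:dist} gives
\[
D^1_c(x)\leq2\|x-c\|\leq2\sqrt{2\gap(x)}+2\leq2\gap(x)+3.
\]

\subsection{Centering by inexact minimization}

Given points $x_0,x_1,\dots$, define $f_0=f^\delta$ and
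\begin{equation}\label{eq:rec}
f_{l+1}(x)\eqdef2f_l\big(\tfrac12(x+x_l)\big)-f_l(x_l),\qquad
H_l\eqdef\frac{f_l+(l+1)f}{l+2}+\Psi.
\end{equation}
These are the functions of Steps 2 and 3, written at scale $\delta$. Each $f_l$ is convex, and convexity gives $f_{l+1}\leq f_l\leq f^\delta$. The same holds for the term of each row separately. Every step of the recursion halves the curvature of $f_l$, while the growing weight of $f$ keeps the points $x_l$ near-optimal for $F$.

\begin{thm}[Centering]\label{thm:center}
Let $0\leq l\leq K$, and suppose that $H_i(x_i)\leq\min H_i+\delta/(i+2)$ for all $i<l$. Then
\begin{equation}\label{eq:growth}
(l+2)(H_l(x)-F^*)\geq\gap(x)-l\delta,\qquad x\in\dom\Psi.
\end{equation}
If $l=K$, then $c=(1-2^{-K})^{-1}\sum_{i<K}2^{-i-1}x_i$ is $\delta$-central.
\end{thm}

\begin{proof}
The left-hand side of \eqref{eq:growth} is $P_l=f_l+S_l$, where $S_l=\Psi-F^*+(l+1)\gap$ is convex. The case $l=0$ follows from $f_0\geq f$. If \eqref{eq:growth} holds for $l$, then $\min P_l\geq-l\delta$. If in addition $P_l(x_l)\leq\min P_l+\delta$, then
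\[
P_{l+1}(x)-\gap(x)=f_{l+1}(x)+S_l(x)\overset{\eqref{eq:rec}}{\geq}2P_l\big(\tfrac12(x+x_l)\big)-P_l(x_l)\geq\min P_l-\delta\geq-(l+1)\delta.
\]
This proves \eqref{eq:growth} by induction.

Now let $l=K$. As $P_i(x^*)=f_i(x^*)-f(x^*)\leq K\delta$, inequality \eqref{eq:growth} gives $\gap(x_i)\leq(K+i+1)\delta\leq2K\delta$ for $i<K$. The point $c$ is a convex combination of the $x_i$, so $\gap(c)\leq2K\delta$.

Unrolling \eqref{eq:rec} shows that $f_K(x)$ equals $2^Kf^\delta(c+2^{-K}(x-c))$ plus a constant. Thus $\nabla f_K(c)=\nabla f^\delta(c)$, and $\nabla f_K$ is Lipschitz with constant $2^{-K}\cdot2/\epsilon\leq1/2$. Using $f_K(c)\leq f^\delta(c)$ and \eqref{eq:dist}, we get
\[
f_K(x)\leq f^\delta(c)+\ve{\nabla f^\delta(c)}{x-c}+\gap(x)+\gap(c).
\]
On the other hand, \eqref{eq:growth} says that $f(x)-f_K(x)\leq(K+1)\gap(x)+K\delta$. Therefore
\[
D_c^\delta(x)\leq f^\delta(x)-f_K(x)+\gap(x)+2K\delta\leq(K+2)\gap(x)+4K\delta.\qedhere
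\]
\end{proof}

\section{Sampling the Rows}\label{sec:sampling}

In this section we fix a scale $\delta$ and numbers $\kappa_j\in[1,3/\delta]$, and write $b_j\eqdef\pi_j\kappa_ja_j$. For a positive semidefinite matrix $M$ we put $\|z\|_M^2=\ve{Mz}{z}$.

\subsection{Coordinate descent for smooth losses}

All subproblems are solved by the accelerated method ALPHA of Qu and Richt\'{a}rik \cite{ALPHA}, which extends that of \cite{APPROX}. We use the following case of their result. Let $U$ be the sum of a separable closed convex function and a smooth convex function whose coordinate Lipschitz constants are at most $1$, and let $y^*$ minimize $U$. If coordinate $j$ is chosen with probability $P_j$ and $0<\theta_0\leq\min_jP_j$, then
\begin{equation}\label{eq:alpha}
\Exp[U(y^k)]-U(y^*)\leq\frac{4}{((k-1)\theta_0+2)^2}\Big(U(y^0)-U(y^*)+\frac{\theta_0^2}2\sum_j\frac{(y_j^0-y_j^*)^2}{P_j^2}\Big).
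\end{equation}
An iteration consists of one partial derivative and one scalar proximal step with quadratic coefficient at most $1$. The derivative is taken at a linear combination of two vectors, each of which changes in one coordinate per iteration. The next lemma is a standard consequence.

\begin{lem}\label{lem:cd}
Let $\Phi(x)=\sum_{j\in J}g_j(\ve{a_j}{x})+\Psi_0(x)$, where $J\subseteq\{1,\dots,m\}$, each $g_j$ is convex with an $L_j$-Lipschitz derivative, and $\Psi_0$ is separable, simple and $1$-strongly convex. Suppose that $g_j^*(y)+ty^2/2-sy$ can be minimized in $\tO(1)$ time for $0<t\leq1$. Put $L=\sum_JL_j$, $x^0=\arg\min\Psi_0$ and $Y=\sum_J|g_j'(\ve{a_j}{x^0})|$. Then a point with $\Exp[\Phi(x)]-\min\Phi\leq\zeta$ can be found in expected time
\[
\tO\Big(\nnz(A)+\omega\sum_{j\in J}\sqrt{L_j}\Big)\times\log\big(2+(1+L)Y/\sqrt\zeta\big).
\]
\end{lem}

\begin{proof}
Let $v(y)=\sum_Jy_ja_j$ and consider the dual function $U(y)=\Psi_0^*(-v(y))+\sum_Jg_j^*(y_j)$. Its first term has coordinate Lipschitz constants at most $1$. Since $g_j^*$ is $(1/L_j)$-strongly convex,
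\begin{equation}\label{eq:dualsc}
\sum_J(y_j-y_j^*)^2/L_j\leq2(U(y)-U(y^*)).
\end{equation}
Take $S=\sum_J(1+\sqrt{L_j})$, $P_j=(1+\sqrt{L_j})/S$ and $\theta_0=1/S$. By \eqref{eq:alpha} and \eqref{eq:dualsc}, a run of $\lceil4S\rceil+1$ iterations divides the expected dual gap by at least $4$. We restart after each run.

Maintain the images under $v$ of the two vectors used by the method. As $\Psi_0^*$ is separable, an iteration on coordinate $j$ costs $\tO(\nnz(a_j))$. A run therefore has expected cost $\tO(\nnz(A)+\omega\sum_J\sqrt{L_j})$. For $y^0_j=g_j'(\ve{a_j}{x^0})$, the initial dual gap is at most $U(y^0)+\Phi(x^0)\leq\|v(y^0)\|^2/2\leq Y^2/2$.

Return $x=\nabla\Psi_0^*(-v(y))$, and let $\bar x$ be the minimizer of $\Phi$. Then $\|x-\bar x\|\leq\|v(y-y^*)\|$ and $\Psi_0(x)-\Psi_0(\bar x)\leq\ve{v(y)}{\bar x-x}$. The smooth part of $\Phi$ has an $L$-Lipschitz gradient, equal to $v(y^*)$ at $\bar x$. Hence
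\[
\Phi(x)-\Phi(\bar x)\leq(1+L/2)\|v(y-y^*)\|^2\overset{\eqref{eq:dualsc}}{\leq}(2+L)L\,(U(y)-U(y^*)).\qedhere
\]
\end{proof}

\subsection{Fast computation of the weights}

We need overestimates of regularized $\ell_1$ Lewis weights, and we cannot afford to invert a matrix to get them.

\begin{lem}\label{lem:weights}
For $\lambda\in\R^m_{++}$ and $\alpha>0$ let $M(\lambda,\alpha)=\alpha I+\sum_jb_jb_j^T/\lambda_j$. In expected time $\tO(\nnz(A)+\omega\sqrt{d/\delta})$ and with probability at least $1-K^{-4}$, one can find $\lambda$ such that for $\alpha=1/(d\delta)$ and all $j$,
\begin{equation}\label{eq:weights}
\lambda_j\geq d\pi_j,\qquad\lambda_j\geq\|b_j\|_{M(\lambda,\alpha)^{-1}},\qquad\sum_j\lambda_j\leq200d.
\end{equation}
\end{lem}

\begin{proof}
Since $\|b_j\|\leq3\pi_j/\delta$ and $2^K\delta\geq9$, conditions \eqref{eq:weights} hold for $\lambda=d\pi$ and $\alpha=2^K/(d\delta)$. We halve $\alpha$ a total of $K$ times while preserving them. Note that $\lambda\geq d\pi$ implies
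\begin{equation}\label{eq:Msigma}
\sum_jb_jb_j^T/\lambda_j\preceq\frac9{d\delta^2}\Sigma.
\end{equation}

Write $M=M(\lambda,\alpha)$ and $\nu_j=\|b_j\|_{M^{-1}}$. Given estimates $\tilde\nu_j\in[\nu_j,2\nu_j]$, set
\[
\lambda_j'=2\min\{\lambda_j,\ \tilde\nu_j+d\pi_j\}.
\]
Then $\lambda'\geq d\pi$ and $M(\lambda',\alpha/2)\succeq M/2$, so the new norm of $b_j$ is at most $\sqrt2\nu_j\leq\lambda_j'$. By \eqref{eq:Msigma}, \eqref{eq:d} and $\alpha\geq1/(d\delta)$,
\[
\sum_j\nu_j^2/\lambda_j=\tr(I-\alpha M^{-1})\leq d(\delta/9)\leq9d.
\]
The Cauchy--Schwarz inequality now gives $\sum_j\lambda_j'\leq4\sqrt{9d\cdot200d}+2d\leq200d$.

It remains to compute the estimates. Keep row $j$ independently with probability $p_j=\min\{1,CK\lambda_j\}$, for a large constant $C$, and call the kept set $J$. Put $\tilde M=\alpha I+\sum_Jb_jb_j^T/(\lambda_jp_j)$. Since $\nu_j\leq\lambda_j$, each random summand is at most $M/(CK)$. By the matrix Chernoff bound \cite{Tropp}, $\frac34M\preceq\tilde M\preceq\frac54M$ except with probability $2^{-K}$.

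For independent standard Gaussian $\gamma_0\in\R^n$ and $\gamma_j\in\R$, the vector $v=\sqrt\alpha\gamma_0+\sum_J\gamma_jb_j/\sqrt{\lambda_jp_j}$ has covariance $\tilde M$. Thus $\ve{b_j}{\tilde M^{-1}v}$ is a centered Gaussian with standard deviation $\|b_j\|_{\tilde M^{-1}}$. The root mean square of $O(K)$ independent copies has relative error at most $0.1$ for all $j$, except with probability $2^{-K}$. Computing each $\tilde M^{-1}v$ with error $0.1$ in the norm $\|\cdot\|_{\tilde M}$ adds a relative error of at most $0.1$. Multiplying the result by $1.42$ gives $\tilde\nu_j\in[\nu_j,2\nu_j]$.

To solve these systems, apply Lemma~\ref{lem:cd} to $(\frac12\|x\|_{\tilde M}^2-\ve{v}{x})/\alpha$ with $\zeta=2^{-O(K)}$. Here $L_j=\pi_j^2\kappa_j^2/(\alpha\lambda_jp_j)$, the logarithmic factor has expectation $O(K)$ for every $J$, and
\[
\Exp\Big[\sum_J\sqrt{L_j}\Big]=\sum_j\pi_j\kappa_j\sqrt{\frac{p_j}{\alpha\lambda_j}}\leq\frac3\delta\sqrt{CKd\delta}=\tO(\sqrt{d/\delta}).\qedhere
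\]
\end{proof}

\subsection{Uniform approximation}

We now come to the main result of this section. Observe that the curvature is in the denominator of \eqref{eq:p}.

\begin{thm}[Uniform approximation]\label{thm:uniform}
Let $B\geq1$ and $0<\eta\leq1$, and let $\lambda$ satisfy \eqref{eq:weights} with $\alpha=1/(d\delta)$. Let $c\in\Omega\subseteq\R^n$, and let $r_j:\R\to\R$ be $2$-Lipschitz functions with $r_j(\ve{a_j}{c})=0$. Suppose that for all $x\in\Omega$,
\begin{equation}\label{eq:three}
\|x-c\|\leq B\sqrt\delta,\qquad\sum_j|\ve{b_j}{x-c}|\leq B,\qquad\sum_j\pi_j|r_j(\ve{a_j}{x})|\leq B\delta.
\end{equation}
Let $\Gamma\geq3$ be a sufficiently large fixed polynomial in $K$, $B$ and $1/\eta$, and let $\chi_j\in\{0,1\}$ be independent with means
\begin{equation}\label{eq:p}
p_j\eqdef\min\Big\{1,\ \frac{\Gamma\lambda_j}{\kappa_j\delta}\Big\}.
\end{equation}
Then, with probability at least $1-2K^{-4}$, the function $X(x)=\sum_j(\chi_j/p_j-1)\pi_jr_j(\ve{a_j}{x})$ satisfies $|X(x)|\leq\eta\delta$ for all $x\in\Omega$.
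\end{thm}

\begin{proof}
Write $M=M(\lambda,\alpha)$, $u_j=b_j/\lambda_j$ and $|z|_\infty=\max_j|\ve{u_j}{z}|$. By \eqref{eq:weights}, the vectors $M^{-1}u_j$ have $M$-norm at most $1$. In particular, $|z|_\infty\leq\|z\|_M$.

\emph{Step 1: nets.} Let $x\in\Omega$ and $z=x-c$. The definition of $M$ gives
\[
z=\sum_j\ve{b_j}{z}M^{-1}u_j+\alpha M^{-1}z.
\]
By \eqref{eq:three}, the sum lies in the convex hull of $V=\{0\}\cup\{\pm BM^{-1}u_j\}_j$. The last term has $M$-norm at most $\sqrt\alpha\|z\|\leq B/\sqrt d$. Hence $|z|_\infty\leq2B$.

Fix an integer $1\leq k\leq d$. Averaging $k$ independent random elements of $V$ with the right mean (Maurey's argument) shows that some sum of $k$ elements of $V/k$ is within $B/\sqrt k$ of the first term. The remainder $z'$ of $z$ then satisfies $\|z'\|_M\leq2B/\sqrt k$. As long as $|\ve{u_j}{z'}|>B/k$ for some $j$, subtract $\pm(B/k)M^{-1}u_j$ from $z'$, with the sign of $\ve{u_j}{z'}$. Each subtraction lowers $\|z'\|_M^2$ by more than $(B/k)^2$, so there are at most $4k$ of them. Thus $z$ is within $B/k$, in $|\cdot|_\infty$, of one of at most $(2m+1)^{5k}\leq\exp(5kK)$ vectors.

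Let $N=\lfloor\log_2d\rfloor$. For $i=0,\dots,N$ we have obtained a partition of $\Omega$ into at most $\exp(5K2^i)$ cells of $|\cdot|_\infty$-diameter at most $2B/2^i$.

We define partition $N+1$ by refining partition $N$. Put $\gamma=\eta/(32B)$. By \eqref{eq:d}, at most $d(1+\gamma^{-2})$ eigenvalues of $\Sigma$ exceed $\gamma^2\delta$. Split the cells so that their projections on the span of the corresponding eigenvectors have Euclidean diameter at most $\eta\delta/16$. By the volume bound for Euclidean balls, this multiplies the number of cells by at most $(O(B/(\eta\sqrt\delta)))^{d(1+\gamma^{-2})}$. The orthogonal component of a difference of two points of $\Omega$ has $\Sigma$-norm at most $\gamma\sqrt\delta\cdot2B\sqrt\delta=\eta\delta/16$. As $\Sigma\preceq I$, the new cells have $\|\cdot\|_\Sigma$-diameter at most $\eta\delta/8$.

Choose a point in each cell. Let $x_{(i)}$ be the point chosen in the cell of $x$ in partition $i$, and put $x_{(-1)}=c$. For $0\leq i\leq N+1$ we have $|x_{(i)}-x_{(i-1)}|_\infty\leq8B/2^i$. Since $2^{N+1}>d$, there are at most $\exp(2^i\Theta)$ pairs $(x_{(i-1)},x_{(i)})$, where $\Theta$ is a polynomial in $K$, $B$ and $1/\eta$.

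\emph{Step 2: chaining.} Let $x,x'\in\Omega$ satisfy $|x-x'|_\infty\leq t$. Only rows with $p_j<1$ contribute to $X(x)-X(x')$. For these rows,
\[
\frac{\pi_j}{p_j}|r_j(\ve{a_j}{x})-r_j(\ve{a_j}{x'})|\overset{\eqref{eq:p}}{\leq}\frac{2\delta}\Gamma|\ve{u_j}{x-x'}|\leq\frac{2\delta t}\Gamma.
\]
By the last condition in \eqref{eq:three}, the variance of $X(x)-X(x')$ is at most $(2\delta t/\Gamma)(2B\delta)$. Bernstein's inequality shows that, except with probability $2\exp(-s)$,
\[
|X(x)-X(x')|\leq\delta\big(\sqrt{8Bts/\Gamma}+2ts/\Gamma\big).
\]
Apply this to all pairs $(x_{(i-1)},x_{(i)})$ with $t=8B/2^i$ and $s=2^i(\Theta+K)$. The product $ts=8B(\Theta+K)$ does not depend on $i$. There are at most $K+2$ levels, and $X(c)=0$. For $\Gamma$ large enough we conclude that $|X(x_{(N+1)})|\leq\eta\delta/4$ for all $x\in\Omega$, except with probability $2(K+2)\exp(-K)\leq K^{-4}$.

\emph{Step 3: the last link.} Let $z=x-x_{(N+1)}$. Then $\|z\|_\Sigma\leq\eta\delta/8$ and $\|z\|_{\Sigma+\delta I}\leq3B\delta$. Put $Z(z)=\sum_j(\chi_j/p_j-1)\pi_j|\ve{a_j}{z}|$. We have
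\[
|X(x)-X(x_{(N+1)})|\leq2\sum_j(\chi_j/p_j+1)\pi_j|\ve{a_j}{z}|\leq4\|z\|_\Sigma+2Z(z)\leq\eta\delta/2+2Z(z).
\]
Let $\|\cdot\|_*$ be the norm of $(\Sigma+\delta I)^{-1}$, so that $\sum_j\pi_j\|a_j\|_*^2=d(\delta)\leq d$. By \eqref{eq:Msigma}, $M\preceq9(\Sigma+\delta I)/(d\delta^2)$. Together with \eqref{eq:weights} and \eqref{eq:p}, this gives $p_j\geq\Gamma\sqrt d\,\pi_j\|a_j\|_*/3$ whenever $p_j<1$. Symmetrization and the contraction principle \cite[Theorem~4.12]{LT} now yield
\[
\Exp\Big[\sup_{\|z\|_{\Sigma+\delta I}\leq3B\delta}|Z(z)|\Big]\leq12B\delta\Big(\sum_{p_j<1}\frac{\pi_j^2\|a_j\|_*^2}{p_j}\Big)^{1/2}\leq12B\delta\Big(\frac{3\sum_j\pi_j\|a_j\|_*}{\Gamma\sqrt d}\Big)^{1/2}\leq12B\delta\sqrt{\frac3\Gamma}.
\]
For $\Gamma$ large enough, Markov's inequality bounds the supremum by $\eta\delta/8$ except with probability $K^{-4}$. Adding the estimates of Steps 2 and 3 finishes the proof.
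\end{proof}

\section{Complexity}\label{sec:complexity}

\subsection{Solving one subproblem}\label{sec:sub}

\begin{prop}\label{prop:sub}
Let $c$ be $\delta$-central, let $\kappa_j=\kappa^\delta_{\phi_j}(\ve{a_j}{c})$, and let $\lambda$ be given, satisfying \eqref{eq:weights} with $\alpha=1/(d\delta)$. Let $h_j$ be convex $1$-Lipschitz functions that can be evaluated in $\tO(1)$ time. Put $H(x)=\sum_j\pi_jh_j(\ve{a_j}{x})+\Psi(x)$, and assume that
\begin{equation}\label{eq:hyp}
h_j\leq\phi_j+K\delta,\qquad H(x)-F^*\geq\frac{\gap(x)}{2K}-\frac\delta2,\quad x\in\dom\Psi.
\end{equation}
Then in expected time $\tO(\nnz(A)+\omega\sqrt{d/\delta})$ one can find $\hat x$ such that $H(\hat x)\leq\min H+\delta/(4K)$ with probability at least $1-4K^{-4}$.
\end{prop}

\begin{proof}
Let $\eta=1/(20K)$. To make the scalar proximal steps exact, replace each $h_j$ by its linear interpolant on the grid $\eta\delta\mathbb Z$, lowered by $\eta\delta$. This decreases $h_j$ by an amount between $0$ and $\eta\delta$. So \eqref{eq:hyp} remains true with $\delta$ in place of $\delta/2$, and it suffices to minimize the new $H$ to accuracy $4\eta\delta$.

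Let $x_H$ be the minimizer of $H$ and put $H^*=H(x_H)$. By \eqref{eq:hyp},
\begin{equation}\label{eq:Hstar}
F^*-\delta\leq H^*\leq F^*+K\delta,\qquad H(c)\leq F(c)+K\delta\leq H^*+6K\delta.
\end{equation}
The set $\Omega=\{x:\gap(x)\leq6K^2\delta\}$ therefore contains $c$ and every $x$ with $H(x)\leq H^*+\delta$.

\emph{Step 1: sampling.} Put $s_j=\ve{a_j}{c}$, $y_j=(\phi_j^\delta)'(s_j)$ and
\[
r_j(t)=h_j(t)-h_j(s_j)-y_j(t-s_j),\qquad\Psi_0(x)=\Psi(x)+\sum_j\pi_j\big(h_j(s_j)+y_j\ve{a_j}{x-c}\big).
\]
Then $H(x)=\sum_j\pi_jr_j(\ve{a_j}{x})+\Psi_0(x)$, and each $r_j$ is convex, $2$-Lipschitz and zero at $s_j$.

We check \eqref{eq:three} with $B=O(K^3)$. Let $x\in\Omega$. The first condition follows from \eqref{eq:dist}. By \eqref{eq:central} we have $D_c^\delta(x)=O(K^3\delta)$, so Lemma~\ref{lem:local}(ii) gives the second:
\[
\sum_j\pi_j\kappa_j|\ve{a_j}{x-c}|\leq\|x-c\|+4K+2D_c^\delta(x)/\delta=O(K^3).
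\]
For the third, let $E_j=\phi_j^\delta+K\delta-h_j\geq0$. At every $x\in\dom\Psi$,
\[
\sum_j\pi_jE_j(\ve{a_j}{x})\leq F(x)-H(x)+2K\delta\leq\gap(x)+(2K+1)\delta.
\]
Moreover $r_j(t)=[\phi_j^\delta(t)-\phi_j^\delta(s_j)-y_j(t-s_j)]-E_j(t)+E_j(s_j)$, and the bracket is nonnegative. Hence, for $x\in\Omega$,
\[
\sum_j\pi_j|r_j(\ve{a_j}{x})|\leq D_c^\delta(x)+\gap(x)+\gap(c)+(4K+2)\delta=O(K^3\delta).
\]

Draw a set $J$ of rows with the probabilities \eqref{eq:p}, where $\Gamma=\tO(1)$. Put $\hat\pi_j=\pi_j/p_j$, which is at most $1$ by \eqref{eq:weights}, and $\hat H(x)=\sum_J\hat\pi_jr_j(\ve{a_j}{x})+\Psi_0(x)$. By Theorem~\ref{thm:uniform}, except with probability $2K^{-4}$,
\begin{equation}\label{eq:close}
|\hat H(x)-H(x)|\leq\eta\delta,\qquad x\in\Omega.
\end{equation}

\emph{Step 2: smoothing.} By \eqref{eq:hyp} and Lemma~\ref{lem:local}(iii), $r_j$ lies below the quadratic
\[
q_j(t)=\phi_j(s_j)-h_j(s_j)+(K+4)\delta+(\phi_j'(s_j)-y_j)(t-s_j)+2\kappa_j(t-s_j)^2.
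\]
We have $q_j(s_j)\geq0$ and $\sum_j\pi_jq_j(s_j)=F(c)-H(c)+(K+4)\delta\leq10K\delta$. By Markov's inequality, $\sum_J\hat\pi_jq_j(s_j)\leq10K^5\delta$ except with probability $K^{-4}$.

Let $\theta=\eta/(16K^5)$ and define
\[
\tilde r_j(t)=\min\{(1-\theta)r_j(t')+\theta q_j(t''):\ (1-\theta)t'+\theta t''=t\},\qquad\tilde H(x)=\sum_J\hat\pi_j\tilde r_j(\ve{a_j}{x})+\Psi_0(x).
\]
As $r_j$ is convex and $r_j\leq q_j$, we have $\tilde r_j\geq r_j$, and so $\tilde H\geq\hat H$. The conjugate of $\tilde r_j$ is $(1-\theta)r_j^*+\theta q_j^*$. Hence $\tilde r_j$ is $2$-Lipschitz and its derivative is $(4\kappa_j/\theta)$-Lipschitz. Choosing $t'=\ve{a_j}{x_H}$ and $t''=s_j$, and using $\Psi_0(c)=H(c)$, we obtain
\begin{equation}\label{eq:free}
\tilde H\big((1-\theta)x_H+\theta c\big)\leq(1-\theta)\hat H(x_H)+\theta\Big(H(c)+\sum_J\hat\pi_jq_j(s_j)\Big)\overset{\eqref{eq:Hstar}+\eqref{eq:close}}{\leq}H^*+2\eta\delta.
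\end{equation}

\emph{Step 3: coordinate descent.} Apply Lemma~\ref{lem:cd} to $\tilde H$ with $\zeta=\eta\delta K^{-4}$, and call the result $\hat x$. Here $L_j=4\pi_j\kappa_j/(\theta p_j)$, and the logarithmic factor is $O(K)$. By Moreau's identity, a scalar step reduces to a proximal step of size $O(1)$ for $r_j$. This function is $2$-Lipschitz and linear between grid points, so a binary search with $O(K)$ evaluations performs the step exactly. Finally, the curvatures cancel:
\begin{equation}\label{eq:cancel}
\Exp\Big[\sum_J\sqrt{L_j}\Big]=\sum_j\sqrt{\frac{4\pi_j\kappa_jp_j}\theta}\overset{\eqref{eq:p}}{\leq}\sqrt{\frac{4\Gamma}{\theta\delta}}\sum_j\sqrt{\pi_j\lambda_j}\overset{\eqref{eq:weights}}{\leq}\sqrt{\frac{800\,\Gamma d}{\theta\delta}}=\tO(\sqrt{d/\delta}).
\end{equation}
This gives the running time.

\emph{Step 4: accuracy.} By \eqref{eq:free} and Markov's inequality, $\hat H(\hat x)\leq\tilde H(\hat x)\leq H^*+3\eta\delta$, with a further failure probability of $K^{-4}$. Also $\hat H(x_H)\leq H^*+\eta\delta$. By convexity, $\hat H\leq H^*+3\eta\delta$ on the segment $[x_H,\hat x]$.

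Suppose that $H(\hat x)>H^*+4\eta\delta$. The function $H$ is continuous on the segment, so some point $x$ of it has $H^*+4\eta\delta<H(x)\leq H^*+\delta$. This point lies in $\Omega$, which contradicts \eqref{eq:close}.
\end{proof}

\subsection{Main theorems}

We return to problem \eqref{eq:P} in its original scaling.

\begin{thm}[Complexity: strongly convex regularizer]\label{thm:sc}
Let $\Psi$ be $\sigma$-strongly convex, let $\epsilon>0$ and $0<\rho<1/2$, and let $d\geq d(\sigma\epsilon/G^2)$ be given. One can compute a point $x$ satisfying $F(x)-\min F\leq\epsilon$ with probability at least $1-\rho$, in time
\[
\tO\Big(\nnz(A)+\omega G\sqrt{\frac d{\sigma\epsilon}}\Big)\times\log\frac1\rho.
\]
The hidden factor is a fixed power of $\log\big(mn(2+G^2/(\sigma\epsilon))\big)$.
\end{thm}

\begin{proof}
Halve $\epsilon$, to allow for the preliminary change of the losses. Normalize as in Section~\ref{sec:normal} and run Algorithm~\ref{alg:main} with fresh randomness in each call. We claim that $c$ is $\delta$-central whenever the loop condition is tested, provided that no call has failed. This holds initially.

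Suppose that it holds at the start of an outer iteration. The function minimized in Step 2 is $H_l$ from \eqref{eq:rec}, at scale $\delta/2$. Its losses are at most $\phi_j+K\delta$, because $\phi_{j,l}\leq\phi_j^{\delta/2}$. If $x_0,\dots,x_{l-1}$ have the accuracy required by Theorem~\ref{thm:center}, then \eqref{eq:growth} and $l+2\leq2K$ give the second condition in \eqref{eq:hyp}. So Proposition~\ref{prop:sub} applies. It returns $x_l$ with accuracy $\delta/(4K)\leq(\delta/2)/(l+2)$, as required. By induction on $l$ and Theorem~\ref{thm:center}, Step 4 produces a $(\delta/2)$-central point. This proves the claim, and the output satisfies $\gap(c)\leq4K\delta\leq\epsilon$.

There are at most $K$ outer iterations. The probability that some call fails is at most $K(K^{-4}+4K^{-3})\leq1/10$. The expected time spent up to and including the first failed call is $\tO(\nnz(A)+\omega\sqrt{d/\epsilon})$. If we stop the run at ten times this bound, it still succeeds with probability at least $4/5$. We perform $O(\log(1/\rho))$ runs and return the output with the least objective value. Undoing the normalization replaces $\epsilon$ by $\sigma\epsilon/G^2$.
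\end{proof}

\begin{thm}[Complexity: convex regularizer]\label{thm:convex}
Let $x_0\in\R^n$, $R>0$, $\epsilon>0$ and $0<\rho<1/2$, and let $d\geq d(\epsilon^2/(GR)^2)$ be given. In time
\[
\tO\Big(\nnz(A)+\omega\sqrt d\,\frac{GR}\epsilon\Big)\times\log\frac1\rho
\]
one can compute a point $x$ which, with probability at least $1-\rho$, satisfies $F(x)\leq F(\bar x)+\epsilon$ for all $\bar x$ with $\|\bar x-x_0\|\leq R$.
\end{thm}

\begin{proof}
Add $\frac\epsilon{2R^2}\|x-x_0\|^2$ to $\Psi$ and apply Theorem~\ref{thm:sc} with $\sigma=\epsilon/R^2$, accuracy $\epsilon/2$ and the bound $2d$.
\end{proof}

We add some comments.

\begin{enumerate}
\item The choice $d=\min\{m,n,(GR/\epsilon)^2\}$ is always valid. For \eqref{eq:intro}, the bound is therefore never worse than the others in the table of the introduction, apart from logarithms and the cost of reading the data. When the second term dominates, the gain over variance reduction is a factor $\sqrt{m/d}$.

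\item A sharper value of $d$ can be computed in one pass. Since $t/(t+\gamma)$ is concave in $t$, and the eigenvalues of $\Sigma$ majorize its diagonal,
\begin{equation}\label{eq:diag}
d(\gamma)\leq\sum_i\frac{\Sigma_{ii}}{\Sigma_{ii}+\gamma}.
\end{equation}
This bound is small when a few dense columns carry most of the data.

\item Sparsity enters only through the cost of handling a row. For dense data the running time is $\tO(mn+n\sqrt d\,GR/\epsilon)$.

\item The theorems bound total work, and the logarithmic factors are large. We make no claim about parallel depth or practical speed, and we do not prove a matching lower bound. The case in which $Q$ is a simplex, as in L-infinity regression, is not covered.
\end{enumerate}

\section{Applications}\label{sec:applications}

In this section $\tO$ also hides the factor $\log(1/\rho)$.

\subsection{L1-regularized L1 regression}

Let $F(x)=\|Ax-b\|_1+\Psi(x)$, for instance with $\Psi$ a multiple of $\|x\|_1$. For positive row weights $v_j$, the analysis of \cite{FR13} is expressed through
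\[
w_i^*=\sum_jv_j^{-2}A_{ji}^2,\qquad\|x\|_{w^*}^2=\sum_iw_i^*(x^{(i)})^2,\qquad D=\tfrac12\sum_jv_j^2.
\]
Suppose that a minimizer lies within distance $R$ of $x_0$ in this norm. Smoothing followed by accelerated coordinate descent \cite{APPROX} has leading cost $\nnz(A)\sqrt DR/\epsilon$. In the same quantities, we replace $\nnz(A)$, which may be as large as $\omega m$, by $\omega n$.

\begin{cor}
With high probability, an $\epsilon$-solution can be found in time $\tO(\nnz(A)+\omega n\sqrt DR/\epsilon)$.
\end{cor}

\begin{proof}
Rescale the variables so that $\|\cdot\|_{w^*}$ becomes the Euclidean norm. By the Cauchy--Schwarz inequality,
\[
G=\sum_j\Big(\sum_i\frac{A_{ji}^2}{w_i^*}\Big)^{1/2}\leq\Big(\sum_jv_j^2\Big)^{1/2}\Big(\sum_{i,j}\frac{A_{ji}^2}{v_j^2w_i^*}\Big)^{1/2}=\sqrt{2Dn}.
\]
Now apply Theorem~\ref{thm:convex} with $d=n$.
\end{proof}

\subsection{Support vector machines}

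Let $F(x)=\frac1m\sum_j\max\{0,1-\ve{a_j}{x}\}+\frac\sigma2\|x\|^2$, with unit rows that include the labels. Theorem~\ref{thm:sc} gives time $\tO(\nnz(A)+\omega\sqrt{d/(\sigma\epsilon)})$ for $d\geq d(\sigma\epsilon)$. Accelerated dual coordinate ascent \cite{SSZ,LLX} has $m$ in place of $d$.

If the sorted column masses satisfy $\Sigma_{ii}=O(i^{-p})$ for a fixed $p>1$, then \eqref{eq:diag} gives $d=O((\sigma\epsilon)^{-1/p})$. The running time is then
\[
\tO\big(\nnz(A)+\omega(\sigma\epsilon)^{-\frac12-\frac1{2p}}\big),
\]
whose second term depends on $m$ and $n$ only through logarithms.

\subsection{Box-constrained least squares}\label{sec:box}

Since Theorem~\ref{thm:sc} allows arbitrary Lipschitz losses, it also yields dual solutions. We illustrate this on a system with many bounded variables and few equations. The reduction is that of \cite{CJOS}.

\begin{cor}
Let $b\in\R^n$, $G=\sum_j\|A_j\|$ and $0<\Delta\leq G$. With high probability, in time $\tO(\nnz(A)+\omega\sqrt n\,G/\Delta)$, one can minimize $\|A^Tz-b\|$ over $z\in[-1,1]^m$ to additive accuracy $\Delta$.
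\end{cor}

\begin{proof}
All vectors $z$ range over $[-1,1]^m$. Put $U(z)=\frac12\|A^Tz-b\|^2$ and $\|z\|_\pi^2=\sum_j\pi_jz_j^2$. Let $T=\lceil2\log_2(2G/\Delta)\rceil+1$ and $\epsilon=\Delta^2/(8(T+1))$, and start with $\psi_0(z)=\frac\epsilon2\|z\|_\pi^2$. For $l=0,\dots,T$, use Theorem~\ref{thm:sc} to find an $\epsilon$-minimizer $x_l$ of
\[
F_l(x)=\max_z\{\ve{Ax}{z}-\psi_l(z)\}+\tfrac12\|x\|^2-\ve{b}{x}.
\]
Let $z_l$ be the maximizer at $x_l$, and set $\psi_{l+1}(z)=\psi_l(z)+2^{l-1}\epsilon\|z-z_l\|_\pi^2$.

Each $\psi_l$ is a separable quadratic, so $F_l$ has the form \eqref{eq:P} with $G_j=1$. It is also $2^l\epsilon$-strongly convex in $\|\cdot\|_\pi$. If $z_l^*$ minimizes $U+\psi_l$, then $\min F_l=-(U+\psi_l)(z_l^*)$, and strong concavity in $z$ gives
\[
2^{l-1}\epsilon\|z_l-z_l^*\|_\pi^2\leq F_l(x_l)-\min F_l\leq\epsilon.
\]
Hence $\min(U+\psi_{l+1})\leq\min(U+\psi_l)+\epsilon$, and so $U(z_T^*)\leq\min U+\Delta^2/8$. Thus $z_T^*$ has accuracy $\Delta/2$. Finally, $\|A^T(z_T-z_T^*)\|\leq G\|z_T-z_T^*\|_\pi\leq\Delta/2$, so we may return $z_T$.
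\end{proof}

For a feasible system with $\|A_j\|\leq1$, time $\tO(\omega m)$ gives a residual of norm $\sqrt n$. This is a root mean square error of one per equation, however many variables there are. In the same time, the standard bound for accelerated coordinate descent gives a residual of order $\sqrt m$.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{AKK} N.~Agarwal, S.~Kakade, R.~Kidambi, Y.~T. Lee, P.~Netrapalli, and A.~Sidford. Leverage score sampling for faster accelerated regression and ERM. In \emph{ALT}, 2020.

\bibitem{ACW} A.~Alacaoglu, V.~Cevher, and S.~J. Wright. On the complexity of a practical primal-dual coordinate method. \emph{arXiv:2201.07684}, 2022.

\bibitem{Katyusha} Z.~Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. In \emph{STOC}, 2017.

\bibitem{AZ18} Z.~Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.

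\bibitem{AQRY} Z.~Allen-Zhu, Z.~Qu, P.~Richt\'{a}rik, and Y.~Yuan. Even faster accelerated coordinate descent using non-uniform sampling. In \emph{ICML}, 2016.

\bibitem{BLM} J.~Bourgain, J.~Lindenstrauss, and V.~Milman. Approximation of zonoids by zonotopes. \emph{Acta Mathematica}, 162:73--141, 1989.

\bibitem{vdB} J.~van~den Brand, Y.~T. Lee, Y.~P. Liu, T.~Saranurak, A.~Sidford, Z.~Song, and D.~Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In \emph{STOC}, 2021.

\bibitem{CJOS} Y.~Carmon, A.~Jambulapati, L.~O'Carroll, and A.~Sidford. Extracting dual solutions via primal optimizers. \emph{arXiv:2412.02949}, 2024.

\bibitem{CJST} Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian. Coordinate methods for matrix games. In \emph{FOCS}, 2020.

\bibitem{CP} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.

\bibitem{DLS} D.~Durfee, K.~A. Lai, and S.~Sawlani. $\ell_1$ regression using Lewis weights preconditioning and stochastic gradient descent. In \emph{COLT}, 2018.

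\bibitem{FR13} O.~Fercoq and P.~Richt\'{a}rik. Smooth minimization of nonsmooth functions with parallel coordinate descent methods. \emph{arXiv:1309.5885}, 2013.

\bibitem{APPROX} O.~Fercoq and P.~Richt\'{a}rik. Accelerated, parallel, and proximal coordinate descent. \emph{SIAM Journal on Optimization}, 25(4):1997--2023, 2015.

\bibitem{JLLS} A.~Jambulapati, J.~R. Lee, Y.~P. Liu, and A.~Sidford. Sparsifying generalized linear models. In \emph{STOC}, 2024.

\bibitem{KLMMS} M.~Kapralov, Y.~T. Lee, C.~Musco, C.~Musco, and A.~Sidford. Single pass spectral sparsification in dynamic streams. In \emph{FOCS}, 2014.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LS} Y.~T. Lee and A.~Sidford. Efficient inverse maintenance and faster algorithms for linear programming. In \emph{FOCS}, 2015.

\bibitem{LLX} Q.~Lin, Z.~Lu, and L.~Xiao. An accelerated proximal coordinate gradient method. In \emph{NIPS}, 2014.

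\bibitem{MBR} U.~Marteau-Ferey, F.~Bach, and A.~Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. In \emph{NeurIPS}, 2019.

\bibitem{Nes05} Yu.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103:127--152, 2005.

\bibitem{Nes12} Yu.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM Journal on Optimization}, 22(2):341--362, 2012.

\bibitem{ALPHA} Z.~Qu and P.~Richt\'{a}rik. Coordinate descent with arbitrary sampling I: algorithms and complexity. \emph{Optimization Methods and Software}, 31(5):829--857, 2016.

\bibitem{RT} P.~Richt\'{a}rik and M.~Tak\'{a}\v{c}. Parallel coordinate descent methods for big data optimization. \emph{Mathematical Programming}, 156:433--484, 2016.

\bibitem{SSZ} S.~Shalev-Shwartz and T.~Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. In \emph{ICML}, 2014.

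\bibitem{DANE} O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In \emph{ICML}, 2014.

\bibitem{ST} A.~Sidford and K.~Tian. Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow. \emph{arXiv:1808.01278}, 2018.

\bibitem{SS} D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM Journal on Computing}, 40(6):1913--1926, 2011.

\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NIPS}, 2016.

\end{thebibliography}
}

\end{document}
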